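\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\overline{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pricing an Accumulating Priority Queue:\\ A Load-Independent Price of Anarchy\\ for Convex Costs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an unobservable M/G/1 queue, without balking, in which customers buy the rate at which their priority accumulates. Waiting costs are private, convex and of degree at most $k$, and service times have $k+1$ moments. We construct an explicit tariff that is computed from the distribution of bids and service times and uses no information about costs. An equilibrium, possibly mixed, always exists. In every equilibrium the total waiting cost is within a constant factor of the minimum over all non-preemptive, work-conserving policies that do not observe service times in advance. The factor does not depend on the load or on the number of types. It depends only on $k$, on a parameter of the tariff, and on a normalised moment of the overall service time distribution. For linear costs it can be made arbitrarily close to one. For fixed types whose costs are multiples of a common power $t^p$, $p>1$, all equilibria converge in heavy traffic to the generalized $C\mu$ rule and are asymptotically optimal. In contrast, every fixed convex price for the rate can lose a factor of order $1/(1-\rho)$, even with linear costs.
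\end{abstract}

\section{Introduction}\label{sec:intro}

A server that faces customers of different urgency has two tasks. It should let urgent customers go first, and it should keep the others from waiting so long that they become urgent themselves. The accumulating priority (AP) regime addresses both: the priority of a customer is her elapsed waiting time multiplied by an individual rate. Equal rates give first-come first-served (FCFS) service, and widely separated rates approximate absolute priorities. The right rates depend on waiting costs, which usually only the customers know. Can the rates be sold so that the customers choose well?

Haviv and Ravner \cite{HR} introduced the game in which AP rates are purchased. They treated linear waiting costs, and proposed to charge the rate times the service time. This puts the bids in the $C\mu$ order, but their computations show a loss of efficiency that grows with the load. They left open the case of non-linear costs, which is a main reason for using AP at all, and suggested looking for a pricing scheme that leads to the generalized $C\mu$ rule.

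We give such a scheme. Let $w(a)$ be the expected wait of a customer with rate $a$, given the bids of the others, so that $aw(a)$ is her expected priority on entering service. Fix $\eta>0$. A customer with rate $a$ pays her service time multiplied by
\begin{equation}\label{eq:tariff}
P(a)=\int_0^a \big(s\,w(s)\big)^{\eta}\,|w'(s)|\,ds .
\end{equation}
Thus the marginal price of a shorter wait is a power of the expected priority at admission. We prove three results, all for fixed arrival rates and with payments regarded as transfers.
\begin{enumerate}
\item Suppose that costs are convex and of degree at most $k$, and that service times have $k+1$ moments (Assumption \ref{as:cost}). Then a mixed equilibrium exists, and every equilibrium costs at most $\gamma_k(1+\eta/5)^{2k}$ times the optimum (Theorem \ref{thm:main}). Here $\gamma_1=1$, and $\gamma_k$ depends only on $k$ and a normalised service time moment. The optimum is that of a planner who knows all costs and may use any non-preemptive, work-conserving policy that does not see service times in advance.
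\item For fixed types with costs $c_it^p$, $1<p\le k$, the equilibrium rates converge, up to a common scale, to those of the generalized $C\mu$ rule as the load $\rho$ tends to one. The price of anarchy tends to one, for every $\eta$ (Theorem \ref{thm:ht}). The operator does not need to know $p$.
\item Under any fixed convex price, including that of \cite{HR}, an equilibrium with linear costs can be worse than the optimum by a factor of order $1/(1-\rho)$ (Theorem \ref{thm:fixed}). This is the order of the worst-case loss from ignoring the bids and serving FCFS.
\end{enumerate}
The first result rests on two facts that hold for every distribution of bids. An AP waiting time is distributed as an average of ages of busy periods, which bounds its variability uniformly in the load. And the revenue of \eqref{eq:tariff} is enough to buy, at the same prices, any achievable vector of expected waits after a slight inflation.

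The AP regime and a recursion for its expected waits are due to Kleinrock \cite{K64,K76}. Stanford, Taylor and Ziedins \cite{STZ} obtained the waiting time transforms, and our analysis uses their ideas of a maximum priority process and of accreditation. Federgruen and Groenevelt \cite{FG} described the achievable expected waits and their synthesis by delay-dependent priorities. Oz, Shneer and Ziedins \cite{OSZ} observed that fixed rates equalise the expected priorities at admission in heavy traffic, and proposed to protect urgent classes by rate ratios of order $1/(1-\rho)$. For convex costs, Van Mieghem \cite{VM95} showed that the generalized $C\mu$ rule is optimal in the diffusion limit. At a fixed load even the centralised problem is difficult; see \cite{GLHS} for a recent two-class result.

For linear costs, efficiency can be obtained with absolute priorities, by the prices of Mendelson and Whang \cite{MW} or by an auction \cite{GH,H95}. The auction can be very inefficient when costs are convex (Remark \ref{rem:auction}). The closest work on convex costs is \cite{VM00}, which establishes incentive compatibility of generalized $C\mu$ scheduling. It uses heavy-traffic approximations, and its grades and prices are designed from the cost curves of the population. Wu, Bui and Johari \cite{WBJ} found an unbounded price of anarchy for power prices in a heavy-traffic model of discriminatory processor sharing, and Theorem \ref{thm:fixed} is a counterpart for exact AP equilibria. The form of \eqref{eq:tariff} follows the scalar-bid VCG mechanisms of Yang and Hajek \cite{YH} and Johari and Tsitsiklis \cite{JT}. Those mechanisms choose the allocation that is optimal for the declared utilities. Here the allocation is dictated by the queue, so their efficiency proofs do not apply. We sum unilateral deviations instead, as in the smoothness method \cite{R15,ST}.

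\section{Queueing model and preliminaries}\label{sec:model}

There are $N$ types of customers and one server. Type $i$ has Poisson arrivals with rate $\lambda_i>0$, and positive service times with distribution $G_i$ and mean $\xb_i$. Put $\rho_i=\lambda_i\xb_i$ and assume $\rho=\sum_i\rho_i<1$. Throughout, $k\ge1$ is an integer and each $G_i$ has a finite moment of order $k+1$. Let $\nu=\sum_i\lambda_iG_i$, and let $R$ be the stationary residual service time given that the server is busy. Then
\[
\E R^j=\frac{1}{(j+1)\rho}\int x^{j+1}\,\nu(dx),\qquad W_0:=\rho\,\E R=\frac12\int x^2\,\nu(dx).
\]
We write $V$ for the stationary workload, whose law is the same under all work-conserving policies.

A type $i$ customer draws a rate from a distribution $F_i$ on $(0,\infty)$. Given the types, all arrival times, rates and service times are independent. After waiting for time $t$, a customer with rate $b$ has priority $bt$. Service is non-preemptive, and a free server admits the customer with the highest priority. For a profile $\F=(F_1,\dots,F_N)$ define
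\begin{equation}\label{eq:D}
\mu=\sum_i\rho_iF_i,\qquad D(s)=1-\int\Big(1-\frac sb\Big)^+\mu(db)=1-\rho+\int\min\Big(1,\frac sb\Big)\mu(db).
\end{equation}
The function $D$ is concave and increases from $1-\rho$ to $1$. Let $W(a)$ be the stationary waiting time, excluding service, of a tagged customer with rate $a$, and let $w(a)=\E W(a)$. Set
\[
\Gamma_k=A_k\frac{\E R^k}{(\E R)^k},\qquad A_k=\frac1{k+1}\sum_{v=1}^k\binom{k+v}{v}\sigma(k,v),
\]
where $\sigma(k,v)$ is the number of maps from a $k$-element set onto a $v$-element set. Thus $A_1=1$, $A_2=5$ and $A_3=46$. Multiplying all arrival rates by a common factor does not change $\Gamma_k$.

\begin{lemma}\label{lem:rep}
For every profile there is a non-negative, non-increasing random function $\alpha(s)$, $s>0$, which is defined on the stationary queue, vanishes when the server is idle, and has the following properties.
\begin{enumerate}
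\item For each $a>0$, $W(a)$ has the law of $M(a):=a^{-1}\int_0^a\alpha(s)\,ds$.
\item $\E\alpha(s)=W_0/D(s)^2$, and $\E[\alpha(s)^k\mid\mathrm{busy}]\le\Gamma_k\,\E[\alpha(s)\mid\mathrm{busy}]^k$.
\item $\E\big(\int M(b)\,\mu(db)\big)^p\le\E V^p$ for $1\le p\le k$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Parts 1 and 2 give an explicit solution of Kleinrock's recursion and, by Minkowski's inequality, a moment bound:
\begin{equation}\label{eq:w}
w(a)=\frac{W_0}{a}\int_0^a\frac{ds}{D(s)^2}=W_0\int_0^1\frac{d\tau}{D(\tau a)^2},
\end{equation}
\begin{equation}\label{eq:moment}
\E[W(a)^k\mid\mathrm{busy}]\le\Gamma_k\,\big(w(a)/\rho\big)^k .
\end{equation}
In particular $w$ is convex, continuously differentiable, and strictly decreasing from $w(0):=W_0/(1-\rho)^2$ to $W_0$, with
\begin{equation}\label{eq:wprime}
s\,w'(s)=\frac{W_0}{D(s)^2}-w(s)<0 .
\end{equation}

\begin{lemma}\label{lem:identity}
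For every $s>0$,
\begin{equation}\label{eq:identity}
\int\big(w(s)-w(b)\big)^+\mu(db)=\big(1-D(s)\big)\Big(w(s)-\frac{W_0}{D(s)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Both sides are locally absolutely continuous and vanish at infinity. By \eqref{eq:D}, $\mu((s,\infty))=1-D+sD'$ almost everywhere, so the left side has derivative $(1-D+sD')w'$. The right side has derivative $(1-D)w'+D'(W_0/D^2-w)$. The two agree by \eqref{eq:wprime}.
\end{proof}

Letting $s\downarrow0$ recovers the conservation law $\int w\,d\mu=\rho W_0/(1-\rho)$.

We compare AP with the following class of policies, always in steady state. A policy is \emph{admissible} if it is non-preemptive, does not idle while customers are present, and uses neither future arrivals nor the service times of customers who have not yet been admitted. It may use types, elapsed waits, the rest of the past, and randomisation. The expected waits $w_1,\dots,w_N$ under any admissible policy satisfy the classical inequalities \cite{FG,GM}
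\begin{equation}\label{eq:region}
\sum_{i\in J}\rho_iw_i\ge\frac{W_0\,\rho_J}{1-\rho_J},\qquad \rho_J:=\sum_{i\in J}\rho_i,\quad J\subseteq\{1,\dots,N\}.
\end{equation}
In particular $w_i>W_0$.

\section{Purchasing priorities}\label{sec:game}

A type $i$ customer who waits for time $t$ incurs the cost $C_i(t)$.

\begin{assumption}\label{as:cost}
Each $C_i$ is convex and strictly increasing, with $C_i(0)=0$. It has degree at most $k$, meaning that $C_i(zt)\le z^kC_i(t)$ for all $z\ge1$ and $t\ge0$. Each $G_i$ has a finite moment of order $k+1$.
\end{assumption}

For $k=1$ these are the linear costs. In general the class contains all positive combinations of powers $t^p$ with $1\le p\le k$, and different types may have costs of different shapes. Put $\gamma_1=1$ and $\gamma_k=1+\Gamma_k$ for $k\ge2$. Since $C_i(zt)\le\max(z,z^k)C_i(t)$ for all $z\ge0$, taking $z=\rho W(a)/w(a)$ and using \eqref{eq:moment} gives
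\begin{equation}\label{eq:risk}
\E C_i(W(a))\le\gamma_k\,\rho\,C_i\big(w(a)/\rho\big).
\end{equation}

Every customer joins. She chooses her rate, or bid, knowing her type but not the state of the queue or her realised service time. Fix $\eta>0$ and let
\[
g(s)=\big(s\,w(s)\big)^\eta .
\]
By \eqref{eq:w}, $g$ increases strictly from $0$ to $\infty$. A customer with bid $a$ and service time $x$ pays $xP(a)$, where $P(a)=\int_0^ag\,|w'|\,ds$ is the tariff \eqref{eq:tariff}. Her expected total cost is
\[
u_i(a;\F)=\E C_i(W(a))+\xb_iP(a).
\]
Both terms depend on $\F$, which a single customer cannot influence.

\begin{definition}
A profile $\F$ is an equilibrium if each $F_i$ is concentrated on the minimisers of $u_i(\cdot\,;\F)$ over $(0,\infty)$.
\end{definition}

To compute $P$ the operator needs only $\mu$ and $W_0$. These are long-run statistics of the observed bids and service times. No calibration to the unit of cost is needed either: multiplying all bids by $\beta$ leaves the queue unchanged and multiplies all payments by $\beta^\eta$.

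One may read a bid $a$ as the declaration of a cost $a^\eta w^{1+\eta}/(1+\eta)$, per unit of service, for an expected wait $w$. Then $P$ is the payment of Myerson \cite{M81} for this one-parameter family. The true costs need not belong to the family. For example, if $C_i(t)=c_it$ then $u_i'=|w'|(\xb_ig-c_i)$. Equilibria with linear costs are therefore pure, and are characterised by
\[
\big(b_i\,w(b_i)\big)^\eta=c_i/\xb_i,\qquad i=1,\dots,N .
\]
For non-linear costs we allow mixing.

\begin{lemma}\label{lem:exist}
Under Assumption \ref{as:cost} an equilibrium exists for every $\eta>0$.
\end{lemma}

The proof, in the appendix, restricts the bids to a compact interval and shows that no mass escapes to zero or infinity as the interval grows.

\section{Efficiency at every load}\label{sec:main}

The social cost of a profile is the waiting cost per unit of time,
\[
S(\F)=\sum_i\lambda_i\int\E C_i(W(b))\,F_i(db).
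\]
Let $S^*$ be the infimum of $\sum_i\lambda_i\E C_i(W_i)$ over all admissible policies, where $W_i$ is the wait of a type $i$ customer.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:cost} holds, and let $K=(1+\eta/5)^2$. For any number of types and any $\rho<1$, every equilibrium under the tariff \eqref{eq:tariff} satisfies
\[
S(\F)\le\gamma_kK^k\,S^* .
\]
In particular, $S(\F)\le(1+\eta/5)^2S^*$ when the costs are linear.
\end{theorem}

We first express the price in terms of the expected wait that it buys. For $v>W_0$ put
\[
\widehat P(v)=\int_0^\infty\big(w(s)-v\big)^+dg(s)<\infty .
\]
Integration by parts gives $P(a)=\widehat P(w(a))$. Also $\widehat P(v)=0$ for $v\ge w(0)$. The following lemma is the main step. It does not involve the costs, and it holds whether or not $\F$ is an equilibrium.

\begin{lemma}\label{lem:cover}
For every profile and every vector $(w_1,\dots,w_N)$ satisfying \eqref{eq:region},
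\[
\sum_i\rho_i\widehat P(Kw_i)\le\int P(b)\,\mu(db).
\]
\end{lemma}
\begin{proof}
Put $\kappa=1+\eta/5$, so that $K=\kappa^2$. Define
\[
r(s)=\sqrt{w(s)/W_0},\qquad t(s)=D(s)r(s).
\]
By \eqref{eq:wprime}, $t\ge1$. The set $I=\{s:r(s)>\kappa\}$ is either empty or a bounded interval $(0,s_0)$ with $r(s_0)=\kappa$.

Fix $s$, and apply \eqref{eq:region} to $J=\{i:Kw_i<w(s)\}$. This gives
\[
\sum_i\rho_i\big(w(s)-Kw_i\big)^+\le W_0\sup_{0\le y<1}\Big(r^2y-\frac{\kappa^2y}{1-y}\Big)=W_0\big((r-\kappa)^+\big)^2 .
\]
Integrating against $dg$,
\begin{equation}\label{eq:cover1}
\sum_i\rho_i\widehat P(Kw_i)\le W_0\int_I(r-\kappa)^2\,dg .
\end{equation}
By Tonelli's theorem, the revenue $\int P\,d\mu$ is the integral of \eqref{eq:identity} against $dg$. The right side of \eqref{eq:identity} is non-negative and equals $W_0[(r-1)^2-(t-1)^2/D]$. Hence
\begin{equation}\label{eq:cover2}
\int P\,d\mu\ge W_0\int_I\Big[(r-1)^2-\frac{(t-1)^2}{D}\Big]dg .
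\end{equation}

The integrands in \eqref{eq:cover1} and \eqref{eq:cover2} cannot be compared pointwise, and this is where the choice of $g$ matters. From \eqref{eq:wprime},
\[
g'=\frac{\eta\,g}{s\,t^2},\qquad r'=-\frac{t^2-1}{2sDt},\qquad\text{so}\qquad \frac{t(t^2-1)}{D}\,g'=-2\eta\,g\,r'.
\]
For $t\ge1$ we have $(t-1)^2\le t(t^2-1)/5$, because $t(t+1)-5(t-1)=(t-2)^2+1>0$. Integrating by parts, with $g(0)=0$ and $r(s_0)=\kappa$, we obtain
\[
\int_I\frac{(t-1)^2}{D}\,dg\le-\frac{2\eta}5\int_Ig\,r'\,ds=2(\kappa-1)\int_I(r-\kappa)\,dg .
\]
Finally,
\[
(r-1)^2-2(\kappa-1)(r-\kappa)=(r-\kappa)^2+(\kappa-1)^2 .
\]
Thus the right side of \eqref{eq:cover2} is at least the right side of \eqref{eq:cover1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take an admissible policy, with waits $W_i$ and means $w_i$. If $Kw_i<w(0)$, a type $i$ customer can deviate to the bid $a$ with $w(a)=Kw_i$. Otherwise she can let $a\downarrow0$, in which case $w(a)\le Kw_i$ and $P(a)\to0=\widehat P(Kw_i)$. In both cases \eqref{eq:risk} yields
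\[
\inf_{a>0}u_i(a;\F)\le\gamma_k\,\rho\,C_i(Kw_i/\rho)+\xb_i\widehat P(Kw_i).
\]
Multiply by $\lambda_i$ and sum. In equilibrium the left sides add up to $S(\F)+\int P\,d\mu$, which is therefore finite. Lemma \ref{lem:cover} cancels the payments and leaves
\begin{equation}\label{eq:bicriteria}
S(\F)\le\gamma_k\sum_i\lambda_i\,\rho\,C_i(Kw_i/\rho)\le\gamma_kK^k\sum_i\lambda_i\,\rho\,C_i(w_i/\rho).
\end{equation}
Under an admissible policy an arrival finds the server busy with probability $\rho$, and otherwise does not wait. Jensen's inequality, conditional on a busy server, gives $\rho\,C_i(w_i/\rho)\le\E C_i(W_i)$.
\end{proof}

\begin{remark}
The factor $\gamma_k$ accounts only for the randomness of the wait. Suppose instead that a customer's cost is a non-negative increasing function $C_i(w)$ of her \emph{expected} wait. The same proof shows that every equilibrium has social cost at most $\sum_i\lambda_iC_i(Kw_i)$ for every admissible policy. This needs no convexity or growth condition.
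\end{remark}

\section{Heavy traffic and the generalized $C\mu$ rule}\label{sec:ht}

The generalized $C\mu$ rule admits the customer with the largest index $C_i'(t)/\xb_i$, where $t$ is her elapsed wait. Suppose that $C_i(t)=c_it^p$ with $p>1$, and put $\hat c_i=c_i/\xb_i$. The rule is then the AP regime with rates proportional to $\hat c_i^{1/(p-1)}$. The tariff does not involve $p$, yet it leads the customers to these rates.

\begin{theorem}\label{thm:ht}
Fix $\eta>0$, the service distributions, and costs $C_i(t)=c_it^p$ with $c_i>0$ and $1<p\le k$. Consider a sequence of systems in which each $\lambda_i$ has a positive limit and $\rho\uparrow1$. Choose any equilibrium $\F$ in each system.
\begin{enumerate}
\item There are numbers $\beta>0$, one for each system, such that the best responses $b$ of type $i$ satisfy $b/\beta\to\hat c_i^{1/(p-1)}$, uniformly over these best responses.
\item $S(\F)/S^*\to1$.
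\end{enumerate}
\end{theorem}
\begin{proof}
Write $\eps=1-\rho$, and let $\|\cdot\|_p$ be the $L^p$ norm. Constants do not depend on $\eps$. Along the sequence $W_0$ and $\Gamma_k$ have positive finite limits.

\emph{Step 1: a reference bid.} For $\eps<1/2$ define $a_*$ by $w(a_*)=w_*:=W_0/(2\eps)$. Apply \eqref{eq:bicriteria} to FCFS, for which $w_i=W_0/\eps$. With Jensen's inequality this gives $\int w^p\,d\mu=O(w_*^p)$. Since $\int w\,d\mu=2\rho w_*$, we have $\int_{(0,a_*]}w\,d\mu\ge\rho w_*$. By H\"older's inequality, $\mu((0,a_*])\ge d$ for a constant $d>0$. Hence by \eqref{eq:D},
\begin{equation}\label{eq:Dlower}
D(s)\ge d\min(1,s/a_*).
\end{equation}
Markov's inequality also provides a constant $L$ such that, in each system, some type has a best response $b_0$ with $w_*\le w(b_0)\le Lw_*$.

\emph{Step 2: costs near the reference bid.} We have $aM(a)-a_*M(a_*)=\int_{a_*}^a\alpha(s)\,ds$ and $\|\alpha(s)\|_p=O(D(s)^{-2})$. By \eqref{eq:Dlower},
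\begin{equation}\label{eq:collapse}
\|M(a_*/z)-zM(a_*)\|_p=O(1),
\end{equation}
uniformly for $z$ in compact subsets of $(0,\infty)$. Let $m=\E M(a_*)^p$. By \eqref{eq:moment}, $w_*^p\le m\le Aw_*^p$ for a constant $A$. It follows, with the same uniformity, that
\[
w(a_*/z)=w_*(z+o(1)),\quad \E W(a_*/z)^p=m(z^p+o(1)),\quad g(a_*/z)=g(a_*)(1+o(1)).
\]
Put $q=g(a_*)w_*/m$ and $f_i(a)=(u_i(a;\F)-\xb_iP(a_*))/(\xb_im)$. Since $dP=-g\,dw$,
\begin{equation}\label{eq:local}
f_i(a_*/z)=\hat c_iz^p-q(z-1)+(1+q)\,o(1).
\end{equation}
For small $\eps$ the bid $b_0$ corresponds to some $z\in[1,L+1]$. Comparing it in \eqref{eq:local} with $z/2$ and with $2z$ shows that $q$ stays bounded away from $0$ and $\infty$.

\emph{Step 3: all best responses.} The function $\hat c_iz^p-qz$ is strictly convex, with minimiser
\[
z_i=\big(q/(p\hat c_i)\big)^{1/(p-1)} .
\]
Its minimum is negative and bounded away from zero. Thus for small $\eps$ every best response has $f_i(a)\le q-d'$, for a constant $d'>0$.

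For an arbitrary bid $a$, put $\zeta=w(a)/w_*$. Since $g$ is increasing, $P(a)-P(a_*)\ge g(a_*)(w_*-w(a))$. Together with Jensen's inequality this gives
\[
f_i(a)\ge\hat c_i\zeta^p/A-q\zeta+q .
\]
For best responses, $\zeta$ is therefore confined to a fixed compact subset of $(0,\infty)$. By Step 2 and the monotonicity of $w$, so is $z=a_*/a$. Now \eqref{eq:local} gives $z=z_i+o(1)$ uniformly. This proves part 1, with $\beta=a_*(p/q)^{1/(p-1)}$.

\emph{Step 4: the equilibrium cost.} Let $h=\big(\sum_i\rho_i\hat c_i^{-1/(p-1)}\big)^{1-p}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_i\lambda_ic_iy_i^p\ge h\Big(\sum_i\rho_iy_i\Big)^p\qquad(y_i\ge0),
\end{equation}
with equality for $y_i=z_i$. By \eqref{eq:collapse} and Lemma \ref{lem:rep}(3),
\[
S(\F)=(1+o(1))\,h\,m\Big(\sum_i\rho_iz_i\Big)^p=(1+o(1))\,h\,\E\Big(\int M\,d\mu\Big)^p\le(1+o(1))\,h\,\E V^p .
\]

\emph{Step 5: a lower bound for all policies.} This is a steady-state form of the workload bound of \cite{VM95}. Fix an admissible policy and $\delta\in(0,1)$. The $O(1)$ terms below depend on $\delta$ but not on the policy. Let $n_i$ be the number of waiting type $i$ customers, and let $U=\sum_i\xb_in_i$. Given these numbers, the service times of the waiting customers are independent, with laws $G_i$. By the law of large numbers in $L^p$, a sum of $n$ type $i$ service times has norm at most $(1+\delta)n\xb_i+O(1)$. Adding the residual service time, we get
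\begin{equation}\label{eq:VU}
\|V\|_p\le(1+\delta)\|U\|_p+O(1).
\end{equation}

By the relation $H=\lambda G$ \cite{HS}, $\lambda_i\E C_i(W_i)$ is the expected sum of $C_i'(\text{elapsed wait})$ over the waiting type $i$ customers. The $l$th youngest of them has waited at least $\tau_{il}$, the time since the $l$th most recent type $i$ arrival. Let $L_i$ be the last $l$ with $\tau_{il}<(1-\delta)l/\lambda_i$, or zero if there is none. Its law does not depend on $\lambda_i$, and it has an exponential tail. Since $p\sum_{L_i<l\le n_i}l^{p-1}\ge n_i^p-L_i^p$, \eqref{eq:holder} gives
\[
\sum_i\lambda_i\E C_i(W_i)\ge(1-\delta)^{p-1}\,\E\sum_i\lambda_ic_i\Big(\frac{n_i}{\lambda_i}\Big)^p-O(1)\ge(1-\delta)^{p-1}h\,\E U^p-O(1).
\]
Now $\|V\|_p\ge W_0/\eps\to\infty$. Using \eqref{eq:VU} and then letting $\delta\downarrow0$, we obtain $S^*\ge(1-o(1))\,h\,\E V^p$. With Step 4 and $S(\F)\ge S^*$, this proves part 2.
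\end{proof}

\section{Fixed prices}\label{sec:fixed}

The tariff \eqref{eq:tariff} responds to the distribution of bids. Suppose instead that a bid $b$ costs $\pi(b)$ per unit of service, for a given function $\pi$. The service time pricing of \cite{HR} is the case $\pi(b)=b$. With linear costs FCFS loses at most a factor $1/(1-\rho)$, because every admissible policy has $w_i>W_0$. No convex $\pi$ improves on this order, even if it is chosen with knowledge of $\rho$.

\begin{theorem}\label{thm:fixed}
Let $0<1-\rho\le1/96$, and let $\pi$ be convex and strictly increasing. Fix a common service distribution with mean one and finite variance. There are finitely many types with linear costs and total load $\rho$, and a pure equilibrium $\F$ under the price $\pi$, such that
\[
S(\F)\ge\frac{S^*}{1536\,(1-\rho)} .
\]
\end{theorem}
\begin{proof}
We choose the bids first and then find costs that support them. Put $\eps=1-\rho$, and take $n$ with $24\eps\le4^{-n}<96\eps$. For $j=0,\dots,n$ let
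\[
b_j=4^{-j},\qquad \rho_j=8^{-j}\rho_0,
\]
where $\rho_0\ge1/2$ is determined by $\sum_j\rho_j=\rho$. Give type $j$ the cost $c_jt$ with $c_j=\pi'(b_j)/|w'(b_j)|$, where $\pi'$ is the right derivative. The function $c_jw+\pi$ is convex and is minimised at $b_j$, so these bids form an equilibrium. Since $|w'(1)|\le w(1)$,
\[
S(\F)\ge\rho_0c_0w(1)\ge\pi'(1)/2 .
\]

For $s\le1$ we have $s/2\le D(s)\le\eps+2s$. Hence, for $24\eps\le a\le1$,
\[
\frac{a^2|w'(a)|}{W_0}=\int_0^a\frac{ds}{D(s)^2}-\frac a{D(a)^2}\ge\frac{a}{\eps(\eps+2a)}-\frac4a\ge\frac1{6\eps}.
\]
Thus $c_j\le6\eps\pi'(1)b_j^2/W_0$. Now give absolute priority in the order $0,1,\dots,n$. By Cobham's formula \cite{K76}, type $j$ has the expected wait
\[
w_j=\frac{W_0}{\big(\eps+\sum_{l\ge j}\rho_l\big)\big(\eps+\sum_{l>j}\rho_l\big)} .
\]
So $\rho_jw_j\le W_0/\rho_{j+1}\le16\cdot8^jW_0$ for $j<n$, and $\rho_nw_n\le W_0/\eps$. Therefore
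\[
S^*\le6\eps\pi'(1)\Big(16\sum_{j\ge0}2^{-j}+96^2\eps\Big)\le768\,\eps\,\pi'(1). \qedhere
\]
\end{proof}

\begin{remark}\label{rem:auction}
Selling absolute priority to the highest bidder fails for the opposite reason: it separates customers who should be treated alike. Take identical customers with cost $t^2$. Equilibrium bids have no atoms, since a slightly higher bid would pass the whole atom (compare \cite{GH}). Given her bid, a customer then expects to wait $W_0/y^2$, where $y$ is uniform on $(1-\rho,1)$. By Jensen's inequality the social cost is at least of order $(1-\rho)^{-3}$, whereas FCFS achieves order $(1-\rho)^{-2}$.
\end{remark}

\section{Discussion}\label{sec:discussion}

A good regime must sometimes separate customers sharply and sometimes pool them, and the right choice depends on the curvature of costs that the operator does not know. Under the tariff \eqref{eq:tariff} the bids make this choice. Customers who share a congested queue enter service with nearly the same expected priority, so they face nearly the same marginal price for time. The marginal price rises appreciably only when a bid is high enough to separate its owner from that group. One number per customer is then enough for a guarantee that is uniform in the load.

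We do not claim that the constants in Theorem \ref{thm:main} are best possible. For non-linear costs we have not shown that equilibria are pure or unique, although the bounds hold for all of them. Nor have we studied whether an operator who estimates $\mu$ from past bids, together with customers who adapt to the posted prices, would reach an equilibrium. A further question is whether the tariff can be combined with an entry fee so as to regulate joining decisions as well.

\section*{Appendix: proofs}

Ties between priorities at service completions have probability zero. Indeed, given the rates and service times, a tie requires one of countably many non-trivial linear equations in the arrival times.

\begin{proof}[Proof of Lemma \ref{lem:rep}]
\emph{Part 1.} Consider a busy period with service starts $e_0<\dots<e_{n-1}$ and end $e_n$. Let $y_j$ be the priority of the customer admitted at $e_j$, so that $y_0=0$, and put $y_n=0$. Define
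\[
T_j(a)=\max_{l\le j}\,(e_l-y_l/a).
\]
A tagged customer with rate $a$ who arrives at time $v$ in this busy period is admitted at the first $e_j$ with $a(e_j-v)>y_j$. That is, she is admitted at $e_j$ when $T_{j-1}(a)\le v<T_j(a)$. Let $f$ be bounded and measurable, and put $\Phi(x)=\int_0^xf$. Since $T_0=e_0$ and $T_n=e_n$, the integral of $f(\text{her wait})$ over $v\in(e_0,e_n)$ is
\begin{align*}
\sum_{j=1}^n\big[\Phi(e_j-T_{j-1})-\Phi(e_j-T_j)\big]
&=\sum_{j=0}^{n-1}\big[\Phi(e_{j+1}-T_j)-\Phi(e_j-T_j)\big]\\
&=\sum_{j=0}^{n-1}\int_{e_j}^{e_{j+1}}f(u-T_j)\,du .
\end{align*}
At a time $u\in[e_j,e_{j+1})$ set $M(a)=u-T_j(a)$, and at idle times set $M(a)=0$. Poisson arrivals see time averages, so by the renewal-reward theorem $W(a)$ has the stationary law of $M(a)$.

Call $j<n$ an \emph{$s$-record} if $T_j(s)=e_j-y_j/s$. The epochs of the $s$-records divide the busy period into intervals, which we call \emph{$s$-cycles}. The function
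\[
aM(a)=\min_{l\le j}\{a(u-e_l)+y_l\}
\]
is concave and piecewise linear in $a$, and vanishes at $a=0$. Its right derivative at $s$ is $u-e_l$, where $l\le j$ is the latest $s$-record. Define $\alpha(s)$ to be this derivative, which is the age of the current $s$-cycle, and set $\alpha=0$ at idle times. This proves part 1.

\emph{Part 3.} Regard the customers as a Poisson process of points $(v,b,x)$, recording arrival time, rate and service time. We claim that, given the history of admissions up to $e_j$, including the service times of those admitted, the customers not yet admitted are a Poisson process with the original intensity on the region $\{v>T_j(b)\}$. This is the maximum priority property of \cite{STZ}, here for general rate distributions.

The claim holds for $j=0$. To find the customer admitted at $e_{j+1}$, lower a threshold $y$ from $\infty$ to $0$, and reveal the region $T_j(b)<v\le e_{j+1}-y/b$ until a point appears. If none appears, the busy period ends. Otherwise the search stops at $y_{j+1}$, and the unrevealed region is $\{v>T_{j+1}(b)\}$. The strong Markov property of the Poisson process completes the induction.

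At a time $u\in[e_j,e_{j+1})$, the waiting customers are the points with $T_j(b)<v\le u$. Their total work has conditional mean $\int M(b)\,\mu(db)$ and is at most $V$. Jensen's inequality proves part 3.

\emph{Part 2.} Fix $s$, write $D=D(s)$, and define
\[
\nu_s=\sum_i\lambda_i\Big(\int(1-s/b)^+F_i(db)\Big)G_i .
\]
Then $\nu_s\le\nu$ and $\int x\,\nu_s(dx)=1-D$.

Let $j$ be an $s$-record. Its cycle continues as long as the admitted customers have priorities above the line $y_j+s(u-e_j)$. A customer who has not been admitted by $e_j$ can cross this line only if her rate $b$ exceeds $s$, and she then stays above it. An $s$-record is also a $b$-record for every $b>s$, so $T_j(b)=e_j-y_j/b$. Consequently she has crossed by time $u$ exactly when
\[
T_j(b)<v<T_j(b)+(1-s/b)(u-e_j).
\]
By the claim above, the crossings form a Poisson stream whose service times have intensity $\nu_s$. The server admits a customer above the line whenever there is one. Hence a cycle opened by a service of length $x$ is an M/G/1 busy period with initial work $x$ and input $\nu_s$. Its length has Laplace transform $e^{-x\xi}$, where $\xi=\xi(\theta)$ solves
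\begin{equation}\label{eq:xi}
\xi=\theta+\int(1-e^{-\xi x})\,\nu_s(dx).
\end{equation}

Every customer either opens a cycle or crosses the line during the cycle in which she is served. The cycles fill a fraction $\rho$ of the time. By Wald's identity, the service times of crossing customers have long-run intensity $\rho\nu_s$. Those of opening customers therefore have intensity $\nu-\rho\nu_s$. Integrating $e^{-\theta\cdot\mathrm{age}}$ over the cycles gives
\[
\E\big[e^{-\theta\alpha(s)};\,\mathrm{busy}\big]=\frac1\theta\int(1-e^{-\xi x})\,(\nu-\rho\nu_s)(dx).
\]
By \eqref{eq:xi} this is equivalent to
\begin{equation}\label{eq:lst}
1-\E e^{-\theta\alpha(s)}=\frac1\theta\int\big(e^{-\xi x}-1+\xi x\big)\,\nu(dx).
\end{equation}

Let $H(z)=\sum_{l=2}^{k+1}\frac{z^l}{l!}\int x^l\,\nu(dx)$, and define $H_s$ in the same way from $\nu_s$. Let $z(\theta)$ be the formal power series without constant term that solves $Dz=\theta+H_s(z)$. By \eqref{eq:xi} and the moment assumption, $\xi(\theta)$ agrees with $-z(-\theta)$ to order $k+1$ as $\theta\downarrow0$. Expanding \eqref{eq:lst} gives
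\[
\E\alpha(s)^j=j!\,[\theta^{j+1}]\,H(z(\theta)),\qquad 1\le j\le k,
\]
where the brackets extract a coefficient. For $j=1$ this is $\E\alpha(s)=W_0/D^2$.

All coefficients are non-negative. If we keep $D$ fixed and replace $H_s$ by $H$, the coefficients of $z(\theta)$ can only increase. Call the resulting series $\bar z$. It satisfies $H(\bar z)=D\bar z-\theta$, or equivalently $\theta=\bar z\,(D-\phi(\bar z))$, where
\[
\phi(z)=\frac{H(z)}{z}=\rho\sum_{j=1}^k\frac{\E R^j}{j!}z^j .
\]
Lagrange inversion yields
\[
\E\alpha(s)^k\le\frac{k!\,D}{k+1}\,[z^k]\,(D-\phi(z))^{-(k+1)}=\frac{k!}{k+1}\sum_{v=1}^k\binom{k+v}{v}D^{-k-v}\,[z^k]\,\phi(z)^v .
\]
If $j_1+\dots+j_v=k$, then $\prod_l\E R^{j_l}\le\E R^k$ by Lyapunov's inequality. Hence $k!\,[z^k]\,\phi^v\le\rho^v\sigma(k,v)\,\E R^k$. Since $\rho^vD^{-k-v}\le\rho D^{-2k}$, we conclude that
\[
\E[\alpha(s)^k\mid\mathrm{busy}]\le A_k\,\E R^k/D^{2k}.
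\]
As $\E[\alpha(s)\mid\mathrm{busy}]=\E R/D^2$, this proves part 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
\emph{Continuity.} We first show that $u_i(a;\F)$ is jointly continuous, with weak convergence of distributions on $(0,\infty)$. By \eqref{eq:wprime},
\[
P(a)=\int_0^as^{\eta-1}w(s)^\eta\Big(w(s)-\frac{W_0}{D(s)^2}\Big)ds,
\]
which is continuous in $(a,\F)$ by \eqref{eq:D}, \eqref{eq:w} and dominated convergence. For the waiting cost, use the same arrival times, types and service times along a convergent sequence, and couple the rates so that they converge almost surely. The busy periods do not depend on the rates. The tagged customer's wait is determined by finitely many comparisons, which are almost surely strict in the limit, so it is eventually constant. It is bounded by the residual busy period $B$. Since the service times have $k+1$ moments, $\E B^k<\infty$ and hence $\E C_i(B)<\infty$. Dominated convergence applies.

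\emph{Restricted games.} Restrict the bids to $[1/n,n]$. Map each profile to the set of profiles concentrated on its best responses. This correspondence has non-empty convex values and a closed graph, so it has a fixed point $\F^n$ by \cite{G52}. By continuity, every point in the support of $F_i^n$ is a best response in $[1/n,n]$.

\emph{Tightness.} For every profile and $0<2a'\le a$,
\begin{equation}\label{eq:gap}
w(a')-w(a)\ge\frac{W_0}{2}\max\big\{\mu([2a',a]),\ \mu([a',a/2])\big\}.
\end{equation}
Indeed, since $D\le1$, \eqref{eq:w} shows that the left side is at least $2W_0\int_0^1(D(\tau a)-D(\tau a'))\,d\tau$. In \eqref{eq:D}, a unit of mass in the first interval contributes at least $\tau/2$ to this integrand. A unit in the second contributes at least $\min(1,2\tau)-\tau$. Both functions have integral $1/4$.

Now take the profile $\F^n$, with load measure $\mu_n$. Let $\overline a$ and $\underline a$ be the largest and smallest points of the support of $\mu_n$. Suppose that $\overline a\ge L\ge2$. Some type $i$ weakly prefers $\overline a$ to $L/2$, so by \eqref{eq:gap},
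\[
\E C_i(B)\ge\xb_i\big(P(\overline a)-P(L/2)\big)\ge\xb_i\Big(\frac{LW_0}2\Big)^\eta\,\frac{W_0}2\,\mu_n([L,\infty)).
\]
Suppose next that $\underline a\le\ell\le1/2$. Some type $i$ weakly prefers $\underline a$ to $2\ell$. We have $M(\underline a)\ge M(2\ell)$, and $C_i(x)-C_i(y)\ge C_i(x-y)$ for $x\ge y\ge0$. Jensen's inequality and \eqref{eq:gap} give
\[
C_i\Big(\frac{W_0}2\,\mu_n((0,\ell])\Big)\le\E C_i(W(\underline a))-\E C_i(W(2\ell))\le\xb_iP(2\ell)\le\xb_i\big(2\ell\,w(0)\big)^\eta w(0).
\]
Neither $w(0)$ nor the law of $B$ depends on the profile. Thus the mass of $\mu_n$ outside $(\ell,L)$ tends to zero as $\ell\downarrow0$ and $L\to\infty$, uniformly in $n$.

Since every $\rho_i$ is positive, a subsequence of $\F^n$ converges weakly to a profile $\F$ on $(0,\infty)$. Each $b$ in the support of $F_i$ is a limit of points $b_n$ in the supports of $F_i^n$. For any $a>0$ and all large $n$ we have $u_i(b_n;\F^n)\le u_i(a;\F^n)$. By continuity $u_i(b;\F)\le u_i(a;\F)$, so $\F$ is an equilibrium.
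\end{proof}

\end{document}
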